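# How Many Pareto Points Does a POD Basis Need? Sharp Lower Bounds in Bicriterial Heat Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced-order models for bicriterial optimal control are often built by proper orthogonal decomposition (POD) from the trajectories of a few Pareto optimal controls. For every $m\ge3$ we construct a heat control problem with $m$ heaters, constant bilateral bounds and a smooth target for which $m-2$ Pareto points are necessary, and $m-2$ suitable ones are sufficient, for fast convergence on the whole Pareto set. With fewer points the error at POD rank $\ell$ has the exact order $\ell^{-2}$, even if adjoint snapshots are included. With $m-2$ suitable points it is $O(e^{-c\sqrt\ell})$. For the nine-heater test problem of Banholzer, Beermann and Volkwein with a different target, the state snapshots of one Pareto point give the exact order $\ell^{-1}$. The results concern time-continuous POD in $H^1$ without spatial discretization.

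*Keywords:* Multiobjective optimal control, reference point method, proper orthogonal decomposition, snapshot selection, lower bounds.

## 1. INTRODUCTION

Heating a building involves a compromise between comfort and energy. The reasonable compromises form the Pareto set of a bicriterial problem; Ehrgott (2005). Banholzer et al. (2016) compute this set for the heat equation by the reference point method. Their POD basis comes from the state of one Pareto optimal control, and an a-posteriori estimator monitors the error. If the error is too large, one can raise the rank $\ell$ or take snapshots at further Pareto points. We ask how many Pareto points are needed before raising the rank becomes efficient.

Hinze and Volkwein (2008) bound the control error by the neglected POD eigenvalues when the snapshots come from the optimal solution itself. For other snapshots convergence results are given in Tröltzsch and Volkwein (2009) and Kunisch and Müller (2015). The risk of a poor reference control motivates the basis updates of Kunisch and Volkwein (2008) and Kartmann and Volkwein (2025). For error control along Pareto fronts see Banholzer et al. (2017) and Banholzer et al. (2024). Kleikamp et al. (2026) exhibit parametric control problems where linear reduction is slow because the Kolmogorov widths decay slowly. We know of no published lower bound on the number of Pareto points that a POD basis needs.

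Our main result is Theorem 11. It concerns a problem with $m$ heaters whose Pareto set contains $m-1$ short arcs, and it classifies *all* finite choices of Pareto points. If two or more arcs are missed, the error has the exact order $\ell^{-2}$. Otherwise it decays root-exponentially. The POD eigenvalues decay root-exponentially in both cases, so they give no warning. The reason is that $\ell$ POD functions resolve only about $\sqrt\ell$ Fourier modes of a heat source which the snapshots have not used. In this case even the first $\ell$ cosines converge faster than POD.

Section 2 states the problem, and Section 3 relates the error of the reference point method to an error kernel. Section 4 bounds this kernel from both sides for POD spaces. The examples follow in Section 5 and a conclusion in Section 6.

*Notation:* The constants $c,C>0$ may change from line to line and do not depend on $\ell$. Estimates involving $\ell$ are asserted for all sufficiently large $\ell$. A quantity is *negligible* if it is bounded by $Ce^{-c\sqrt\ell}$.

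## 2. PROBLEM FORMULATION

### 2.1 The state equation

Let $\Omega=(0,1)^2$, $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $\mathcal U=L^2(0,1)^m$. Inner products and norms without an index are those of $H$. The state solves

$$y_t-\Delta y=Bu(t):=\sum_{i=1}^m u_i(t)\chi_i\ \text{ in }(0,1)\times\Omega,\qquad \frac{\partial y}{\partial n}=0,\qquad y(0)=0. \tag{1}$$

Fix an integer $N\ge2$. A *step function* is a function that is constant on each strip $\omega_q=(\frac{q-1}N,\frac qN)\times(0,1)$, $q=1,\dots,N$. We assume that the $\chi_i$ are step functions. Then the state depends only on the first space coordinate $x$.

Let $A=-\Delta$ with Neumann conditions, and $E(s)=e^{-sA}$. The relevant eigenfunctions are $\varphi_0=1$ and $\varphi_j=\sqrt2\cos(\pi jx)$, with eigenvalues $\mu_j=\pi^2j^2$. If $[g]_q$ denotes the jump of a step function $g$ at $x=q/N$, then

$$\langle g,\varphi_j\rangle=-\frac{\sqrt2}{\pi j}\sum_{q=1}^{N-1}[g]_q\sin\frac{\pi jq}{N}\qquad(j\ge1). \tag{2}$$

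Thus $j\langle g,\varphi_j\rangle$ is $2N$-periodic in $j$, and $g$ belongs to

$$H_0=\overline{\operatorname{span}}\{\varphi_j\mid j\in\mathcal J\},\qquad \mathcal J=\{0\}\cup\{j\ge1\mid N\nmid j\}.$$

By a *cosine polynomial* we mean a finite linear combination of the $\varphi_j$ with $j\in\mathcal J$.

### 2.2 The multiobjective optimal control problem

Let $y_\Omega\in H_0$ and $\mathcal U_{\sf ad}=\{u\in\mathcal U\mid u_a\le u\le u_b\}$ with constant vectors $u_a<u_b$. Writing $Su=y(1)$, we consider

$$\min\ \hat J(u)=\tfrac12\big(\|Su-y_\Omega\|^2,\ \|u\|_{\mathcal U}^2\big)\quad\text{s.t.}\quad u\in\mathcal U_{\sf ad}.$$

The set of Pareto optimal controls is denoted by $\mathcal U_P$. The state and the adjoint of $u$ are

$$y(t)=\int_0^tE(s)Bu(t-s)\,ds,\qquad p(t)=\int_0^1E(1-t+s)Bu(1-s)\,ds-E(1-t)y_\Omega. \tag{3}$$

We use the switching functions

$$f_i[u](s)=\langle E(s)\chi_i,y_\Omega-Su\rangle=-[\nabla\hat J_1(u)]_i(1-s),\qquad s\in[0,1].$$

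For $\alpha>0$ the unique minimizer $u_\alpha$ of $\hat J_1+\alpha\hat J_2$ on $\mathcal U_{\sf ad}$ is characterized by

$$u_{\alpha,i}(1-s)=\operatorname{Proj}_{[u_{a,i},u_{b,i}]}\big(f_i[u_\alpha](s)/\alpha\big),\qquad i=1,\dots,m. \tag{4}$$

It is Pareto optimal and depends continuously on $\alpha$. Conversely, by convexity, every Pareto optimal control minimizes $w_1\hat J_1+w_2\hat J_2$ for some $w\ge0$, $w\neq0$.

## 3. THE REFERENCE POINT METHOD

### 3.1 The full and the reduced problem

For $z\in(-\infty,0)^2$ let $\bar u_z$ minimize $F_z=\frac12|\hat J-z|^2$ on $\mathcal U_{\sf ad}$. A comparison of the optimality conditions gives

$$\bar u_z=u_\alpha\quad\text{with}\quad\alpha=\frac{\hat J_2(\bar u_z)-z_2}{\hat J_1(\bar u_z)-z_1}. \tag{5}$$

Every $u_\alpha$ is obtained in this way, from $z=\hat J(u_\alpha)-r(1,\alpha)$ with large $r$.

Let $V^\ell\subset V\cap H_0$ have dimension $\ell$. Let $P_\ell$ and $R_\ell$ be the $H$- and $V$-orthogonal projections onto $V^\ell$, and set $Q_\ell=I-R_\ell$. With the Galerkin operator $A_\ell$ of $A$ on $V^\ell$ we put $E_\ell(s)=e^{-sA_\ell}P_\ell$.

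Replacing $E$ by $E_\ell$ defines the reduced quantities $S_\ell$, $\hat J^\ell$, $f_i^\ell$, $F_z^\ell$, $\bar u_z^\ell$ and $\mathcal U_P^\ell$. They satisfy the analogues of (4) and (5). We introduce the *error kernel*

$$\mathcal E(g,\tilde g)(s)=\langle(E(s)-E_\ell(s))g,\tilde g\rangle .$$

With $g_s=Bu(1-s)$, self-adjointness and the semigroup property yield

$$d_i[u](s):=f_i[u](s)-f_i^\ell[u](s)=\mathcal E(\chi_i,y_\Omega)(s)-\int_0^1\mathcal E(\chi_i,g_\tau)(s+\tau)\,d\tau, \tag{6}$$

$$\hat J_1(u)-\hat J_1^\ell(u)=-\int_0^1\mathcal E(g_s,y_\Omega)(s)\,ds+\frac12\int_0^1\!\!\int_0^1\mathcal E(g_s,g_\tau)(s+\tau)\,d\tau\,ds. \tag{7}$$

### 3.2 Upper and lower error estimates

Theorem 7 of Banholzer et al. (2016) states that every $\tilde u\in\mathcal U_{\sf ad}$ satisfies

$$\|\bar u_z-\tilde u\|_{\mathcal U}\le\Delta(\tilde u):=\|\zeta\|_{\mathcal U}/\bar\kappa_z,\qquad\bar\kappa_z=\min_{\mathcal U_{\sf ad}}\hat J_2-z_2 .$$

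Here $\zeta$ is the pointwise smallest perturbation with $\langle\nabla F_z(\tilde u)+\zeta,u-\tilde u\rangle_{\mathcal U}\ge0$ for all $u\in\mathcal U_{\sf ad}$.

**Lemma 1.** Uniformly for $z$ in a compact subset of $(-\infty,0)^2$,

$$\|\bar u_z-\bar u_z^\ell\|_{\mathcal U}\le\Delta(\bar u_z^\ell)\le C\sup_{u\in\mathcal U_{\sf ad}}\big(\|d[u]\|_{\mathcal U}+|\hat J_1(u)-\hat J_1^\ell(u)|\big).$$

*Proof.* Since $\bar u_z^\ell$ satisfies the reduced variational inequality, we have $|\zeta_i|\le|[\nabla F_z-\nabla F_z^\ell]_i(\bar u_z^\ell)|$ pointwise. The claim follows from $\bar\kappa_z\ge-z_2$ and

$$\nabla F_z-\nabla F_z^\ell=(\hat J_1-\hat J_1^\ell)\nabla\hat J_1+(\hat J_1^\ell-z_1)(\nabla\hat J_1-\nabla\hat J_1^\ell).\qquad\square$$

**Lemma 2.** Fix $\alpha>0$ and suppose that $u_{a,i}<u_{\alpha,i}<u_{b,i}$ on $[1-s_0,1]$. Assume that $d_i[u_\alpha]\to0$ uniformly as $\ell\to\infty$. If $u^\ell$ minimizes $\hat J_1^\ell+\alpha_\ell\hat J_2$ on $\mathcal U_{\sf ad}$ for some $\alpha_\ell\ge0$, then

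$$\|d_i[u_\alpha]\|_{L^2(0,s_0)}\le C\big(\|u^\ell-u_\alpha\|_{\mathcal U}+|\alpha_\ell-\alpha|\big).$$

*Proof.* The left-hand side is bounded, so we may assume that the bracket is small. We have $|f_i^\ell[u^\ell]-f_i^\ell[u_\alpha]|\le C\|u^\ell-u_\alpha\|_{\mathcal U}$. Hence $f_i^\ell[u^\ell]/\alpha_\ell$ is uniformly close to $f_i[u_\alpha]/\alpha$ and lies strictly between the bounds on $[0,s_0]$. On this interval (4) gives

$$d_i[u_\alpha](s)=(\alpha u_{\alpha,i}-\alpha_\ell u_i^\ell)(1-s)+f_i^\ell[u^\ell](s)-f_i^\ell[u_\alpha](s).\qquad\square$$

## 4. REDUCED-ORDER MODELING BY POD

### 4.1 Snapshots and eigenvalues

Let $\mathcal K\subset\mathcal U_{\sf ad}$ be a finite set of snapshot controls. The snapshot family $\mathcal W$ consists of their states and, optionally, their adjoints. From now on $V^\ell$ is spanned by $V$-orthonormal eigenfunctions for the $\ell$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_\ell$ of

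$$\mathcal Rv=\sum_{w\in\mathcal W}\int_0^1\langle w(t),v\rangle_V\,w(t)\,dt,\qquad v\in V.$$

This space minimizes $\sum_w\|Q_\ell w\|^2_{L^2(0,1;V)}$, and the minimum is $\sum_{i>\ell}\lambda_i$; see Banholzer et al. (2024). The following assumption is in force throughout Section 4.

**Assumption 3.** Some $u^1\in\mathcal K$ satisfies $Bu^1(t)=g_0$ for $t<1/2$, where $\langle g_0,\varphi_j\rangle\ne0$ for all $j\in\mathcal J$. If $\mathcal W$ contains adjoints, then $y_\Omega$ is a cosine polynomial.

By (2) we then have $|\langle g_0,\varphi_j\rangle|\ge c/(1+j)$ on $\mathcal J$. We write $y^1$ for the state of $u^1$.

The next proof combines geometric time meshes, as in Schötzau and Schwab (2000), with nodes spaced as in Newman (1964).

**Lemma 4.** The tail $\sum_{i>\ell}\lambda_i$ is negligible, and $\lambda_\ell\ge e^{-C\sqrt\ell}$. Every $v\in V^\ell$ can be written as

$$v=\sum_{w\in\mathcal W}\int_0^1a_w(t)w(t)\,dt\quad\text{with}\quad\|a_w\|_{L^1(0,1)}\le e^{C\sqrt\ell}\|v\|_V. \tag{8}$$

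*Proof. Upper bound.* The map $s\mapsto E(s)\chi_i$ is holomorphic for $\operatorname{Re}s>0$. By (2) its $V$-norm is at most $C(1+(\operatorname{Re}s)^{-1/4})$. On each interval $[\tau,2\tau]$ with $\tau=2^{-k}$, $0\le k\le n$, its Taylor polynomial with $n$ terms about $3\tau/2$ has error at most $C\tau^{-1/4}2^{-n}$.

Let $W$ be spanned by all these Taylor coefficients and, if adjoints occur, by the modes of $y_\Omega$. Then $\dim W\le Cn^2$ and

$$\int_0^2\operatorname{dist}_V(E(s)\chi_i,W)\,ds\le C2^{-3n/4}.$$

By (3) every snapshot is within $C2^{-3n/4}$ of $W$. Take $n=\lfloor c\sqrt\ell\rfloor$ and use the optimality of $V^\ell$.

*Lower bound.* Now let $n=\lceil\sqrt\ell\rceil$ and $j_1=Nn+1$. For $k\le\ell$ let $j_{k+1}$ be the least integer congruent to $1$ modulo $N$ with $j_{k+1}\ge(1+1/n)j_k$. Then $j_{k+1}\le(1+2/n)j_k$, so $j_{\ell+1}\le e^{Cn}$. The numbers $\nu_k=\mu_{j_k}$ satisfy $\nu_{k+r}/\nu_k\ge e^{r/n}$.

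For $v\in\operatorname{span}\{\varphi_{j_1},\dots,\varphi_{j_{\ell+1}}\}$ and $t\le1/2$ we have

$$\langle y^1(t),v\rangle_V=\sum_ka_k(1-e^{-\nu_kt}),\qquad a_k=\frac{1+\nu_k}{\nu_k}\langle g_0,\varphi_{j_k}\rangle\langle v,\varphi_{j_k}\rangle,$$

and $\max_k|a_k|\ge e^{-Cn}\|v\|_V$. We restrict $v$ to the $\ell$-dimensional subspace on which $\sum_ka_k=0$.

By the classical Müntz distance formula, the distance in $L^2(0,\infty)$ from $e^{-\nu_kt}$ to the span of the other exponentials is

$$\frac1{\sqrt{2\nu_k}}\prod_{i\ne k}\frac{|\nu_i-\nu_k|}{\nu_i+\nu_k}\ \ge\ \frac1{\sqrt{2\nu_k}}\prod_{r\ge1}\tanh^2\frac r{2n}\ \ge\ e^{-Cn}.$$

The last step uses $\int_0^\infty\log\coth\xi\,d\xi<\infty$. Hence $\sum_ka_ke^{-\nu_kt}$ has norm at least $e^{-Cn}\max|a_k|$ in $L^2(0,\infty)$. Its norm in $L^2(1/2,\infty)$ is at most $(\ell+1)e^{-n^2/2}\max|a_k|$. So $\langle\mathcal Rv,v\rangle_V\ge e^{-Cn}\|v\|_V^2$ on our subspace, and the min-max principle gives the bound for $\lambda_\ell$.

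Finally, every $v\in V^\ell$ equals $\mathcal R\tilde v$ with $\|\tilde v\|_V\le\|v\|_V/\lambda_\ell$. This gives (8). □

### 4.2 An upper bound for the error kernel

**Lemma 5.** For all $j\in\mathcal J$ we have $\|Q_\ell\varphi_j\|_V\le Ce^{Cj-c\sqrt\ell}$.

*Proof.* By Fattorini and Russell (1971) there are $q_j\in L^2(0,1/4)$, $j\ge0$, with

$$\int_0^{1/4}q_j(t)e^{-\mu_kt}\,dt=\delta_{jk}\quad(k\ge0),\qquad\|q_j\|_{L^2}\le Ce^{Cj}.$$

Extend $q_j$ by zero and let $\tilde q_j$ be its convolution with the indicator function of $(0,1/4)$. Then $\tilde q_j\in H_0^1(0,1/2)$ and $\|\tilde q_j'\|_{L^2}\le Ce^{Cj}$. Integration by parts gives

$$-\int_0^{1/2}\tilde q_j'(t)y^1(t)\,dt=\int_0^{1/2}\tilde q_j(t)E(t)g_0\,dt=\Big(\int_0^{1/4}e^{-\mu_jt}dt\Big)\langle g_0,\varphi_j\rangle\,\varphi_j .$$

The coefficient of $\varphi_j$ has modulus at least $c(1+j)^{-3}$. Apply $Q_\ell$ and use Lemma 4. □

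**Lemma 6.** Let $g,\tilde g$ be step functions bounded by one, and let $w$ be a fixed cosine polynomial. For all $s\ge0$,

$$|\mathcal E(g,\tilde g)(s)|\le C\ell^{-1/2}e^{-c\ell s}+C(1+s)e^{-c\sqrt\ell}, \tag{9}$$

$$\|(E(s)-E_\ell(s))w\|\le C(1+s)e^{-c\sqrt\ell}. \tag{10}$$

*Proof.* Let $n=\lfloor c_0\sqrt\ell\rfloor$, where $c_0>0$ is so small that the bound of Lemma 5 is negligible for $j\le n$. Let $\Pi$ be the $H$-orthogonal projection onto $\operatorname{span}\{\varphi_j\mid j\in\mathcal J,\ j\le n\}$.

The definition of $R_\ell$ gives $(A_\ell-\mu_j)R_\ell\varphi_j=(1+\mu_j)P_\ell Q_\ell\varphi_j$. Since $|e^{-sa}-e^{-s\mu}|\le s|a-\mu|$ for $a,\mu\ge0$, the spectral theorem yields

$$\|(E(s)-E_\ell(s))\varphi_j\|\le\big(2+s(1+\mu_j)\big)\|Q_\ell\varphi_j\|.$$

Therefore $\|(E(s)-E_\ell(s))\Pi\|\le(1+s)\delta$ with a negligible $\delta$. This proves (10).

Let $g^\perp=g-\Pi g$ and $v(s)=E_\ell(s)g^\perp\in H_0$. By self-adjointness, $\|\Pi v(s)\|\le(1+s)\delta\|g^\perp\|$. Moreover,

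$$\frac d{ds}\|v\|^2=-2\|\nabla v\|^2\le-2\mu_{n+1}\big(\|v\|^2-\|\Pi v\|^2\big).$$

Gronwall's lemma gives $\|v(s)\|\le(e^{-\mu_{n+1}s}+(1+s)\delta)\|g^\perp\|$. Splitting both arguments of $\mathcal E$, we obtain

$$|\mathcal E(g,\tilde g)(s)|\le2e^{-\mu_{n+1}s}\|g^\perp\|\,\|\tilde g^\perp\|+3(1+s)\delta .$$

By (2), $\|g^\perp\|^2$ and $\|\tilde g^\perp\|^2$ are at most $C/n$. This proves (9). □

### 4.3 Sources that the snapshots miss

The next lemma shows that the integral of the bound (9) has the right order. It rests on the classical fact, going back to Bernstein, that polynomials approximate $|\xi|$ only at an algebraic rate.

**Lemma 7.** Let $\mathcal G$ be a linear space of step functions that contains the constants and $Bu(t)$ for all $u\in\mathcal K$ and almost all $t$. For every step function $g\notin\mathcal G$,

$$D_\ell(g):=\int_0^\infty e^{-s}\mathcal E(g,g)(s)\,ds\ \ge\ c\,\ell^{-3/2}.$$

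*Proof.* Let $\psi=(1+A)^{-1}g$ and $v=R_\ell\psi=(1+A_\ell)^{-1}P_\ell g$. Then $\|v\|_V\le\|g\|$ and

$$D_\ell(g)=\langle\psi-v,g\rangle=\|Q_\ell\psi\|_V^2 .$$

Choose a linear functional on the step functions that vanishes on $\mathcal G$ and equals one at $g$. It vanishes on constants, so it has the form $\sum_q\gamma_q[\,\cdot\,]_q$. Extend functions of $x$ evenly and $2$-periodically, and put

$$(\mathcal Th)(\xi)=\sum_{q=1}^{N-1}\gamma_q\,h(q/N+\xi),\qquad r=\frac1{16N}.$$

For $h\in\mathcal G$ the function $\mathcal Th$ equals a constant $c_h$ on $|\xi|<1/N$. Since $\mathcal T$ commutes with Gaussian convolution,

$$(\mathcal TE(s)h)(\xi)=c_h+\int_{|\eta|\ge1/N}\frac{e^{-(\xi-\eta)^2/(4s)}}{\sqrt{4\pi s}}\big(\mathcal Th(\eta)-c_h\big)\,d\eta .$$

For complex $|\xi|\le4r$ and real $|\eta|\ge1/N$ we have $\operatorname{Re}(\xi-\eta)^2\ge\eta^2/2$. So $\mathcal TE(s)h$ is holomorphic on this disc and bounded there by $C\|h\|_{L^\infty}$, uniformly in $s>0$. A uniform bound also holds for $\mathcal TE(s)y_\Omega$ if $y_\Omega$ is a cosine polynomial.

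By (3) and (8), $\mathcal Tv$ is holomorphic on the disc and bounded by $e^{C\sqrt\ell}$. By Cauchy's estimates, $F=\mathcal Tv-(\mathcal Tv)''$ differs on $[-r,r]$ by at most $e^{C\sqrt\ell}2^{-n}$ from a polynomial of degree at most $n$, for every $n$.

Let $\pi_{n+1}$ be the best $L^2(-r,r)$-approximation of $|\xi|$ of degree at most $n+1$. Define $\theta\in H_0^1(-r,r)$ by $\theta'=|\xi|-\pi_{n+1}$. Then $\theta$ is orthogonal to all polynomials of degree at most $n$. On $(-r,r)$ we have $\mathcal Tg=\text{const}+\frac12\operatorname{sign}\xi$, and hence $\int\theta\,\mathcal Tg\,d\xi=-\frac12\|\theta'\|_{L^2}^2$. On the other hand, $\psi-\psi''=g$ implies

$$\int_{-r}^r(\mathcal Tg-F)\theta\,d\xi=\int_{-r}^r\big((\mathcal TQ_\ell\psi)\theta+(\mathcal TQ_\ell\psi)'\theta'\big)\,d\xi .$$

Together with Poincaré's inequality this gives

$$\|\theta'\|_{L^2}\le C\|Q_\ell\psi\|_V+e^{C\sqrt\ell}2^{-n}.$$

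For $k\ge1$ the Legendre polynomials satisfy

$$\int_{-1}^1|\xi|L_{2k}\,d\xi=\frac{-L_{2k}(0)}{(2k-1)(k+1)},\qquad|L_{2k}(0)|\ge\frac1{2\sqrt k},\qquad\int_{-1}^1L_{2k}^2\,d\xi=\frac2{4k+1}.$$

Parseval's identity therefore gives $\|\theta'\|_{L^2}\ge cn^{-3/2}$. Taking $n=\lceil C_1\sqrt\ell\rceil$ with large $C_1$, we obtain $\|Q_\ell\psi\|_V\ge c\ell^{-3/4}$. □

### 4.4 Sources that the snapshots resolve

For a step function $g$ put $Z_g(t)=\int_0^t(t-s)E(s)g\,ds$. We call $g$ *resolved* if $\|Q_\ell Z_g\|_{L^2(0,\tau;V)}$ is negligible for some fixed $\tau\in(0,1]$. The resolved functions form a linear space. By Lemma 5 it contains the constants.

**Lemma 8.** If $g$ is resolved, then $\|(E-E_\ell)g\|_{L^2(0,1;H)}$ is negligible. So is $\sup_{\tau'\le t\le2}\|Q_\ell Z_g'(t)\|_V$ for every fixed $\tau'\in(0,1]$.

*Proof.* We may assume $\tau'<\tau$. By Lemma 5,

$$\|Q_\ell Z_g''(t)\|_V\le Ce^{-c\sqrt\ell}\sum_je^{Cj-\mu_j\tau'}\qquad(t\ge\tau').$$

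So $Q_\ell Z_g$ differs negligibly in $C^1([\tau',2];V)$ from an affine function. That function is negligible in $L^2(\tau',\tau;V)$, and hence in $C^1([\tau',2];V)$. This proves the second claim and shows that $\|Q_\ell Z_g\|_{L^2(0,2;V)}$ is negligible.

The function $X(t)=\int_0^tZ_g(s)\,ds$ solves $X'+AX=t^2g/2$ with $X(0)=0$. Let $X_\ell$ be its Galerkin approximation. Then $\vartheta=X_\ell-R_\ell X$ solves

$$\vartheta'+A_\ell\vartheta=P_\ell Q_\ell(X'-X),\qquad\vartheta(0)=0.$$

Hence $\|X-X_\ell\|_{C([0,2];H)}\le\delta$ with a negligible $\delta>0$. The third derivative of $X-X_\ell$ is $(E-E_\ell)g$, and the fourth has norm at most $C/s$. A third forward difference quotient with step $\delta^{1/4}$ gives

$$\|(E(s)-E_\ell(s))g\|\le C\min\{1,\delta^{1/4}/s\}\qquad(0<s\le1).$$

The $L^2(0,1)$-norm of this bound is at most $C\delta^{1/8}$. □

*Remark 9.* POD enters only through Lemma 4. The trajectories in $\mathcal W$ are continuous in $V$, so trapezoidal approximations of $\mathcal R$ converge in trace norm. For each $\ell$ the results therefore also hold for discrete snapshots on all sufficiently fine time grids, with finite sums in (8). ◇

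## 5. EXAMPLES

### 5.1 Setting

Let $m\ge3$ and $N=2m$. For $i<m$ let $\chi_i$ be the indicator function of $\omega_i$, and let $\chi_m\equiv1$. We arrange that each local heater leaves its base load only on a short arc of the Pareto set.

Choose distinct $b_1,\dots,b_{m-1}\in(\frac19,\frac14)$ such that $g_b=\sum_{i<m}b_i\chi_i$ satisfies $\langle g_b,\varphi_j\rangle\ne0$ for all $j\in\mathcal J$. By (2) this excludes only finitely many hyperplanes, since $\langle\chi_1,\varphi_j\rangle\ne0$ on $\mathcal J$. The control constraints are

$$b_i\le u_i\le1\quad(i<m),\qquad N/4\le u_m\le3N/4 .$$

For $\alpha\ge0$ and $i<m$ put

$$\rho(\alpha)=\operatorname{Proj}_{[1/4,3/4]}\frac1{1+\alpha},\qquad h_i(\alpha)=\alpha b_i+\rho(\alpha),\qquad\alpha_i=b_i^{-1/2}-1\in(1,2).$$

The function $h_i$ is at least $3/4$ on $[0,\frac13]$, strictly convex on $[\frac13,3]$ and increasing on $[3,\infty)$. Since $h_i'(\alpha_i)=0$ and $h_i(1)<3/4$, its unique global minimizer is $\alpha_i$.

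Let $(b,0)$ denote the constant control $(b_1,\dots,b_{m-1},0)$. Choose $y_*\in\operatorname{span}\{\varphi_0,\dots,\varphi_{N-1}\}$ with

$$\langle\chi_i,y_*-S(b,0)\rangle=h_i(\alpha_i)\quad(i<m),\qquad\langle1,y_*-S(b,0)\rangle=N.$$

This is possible because the $N$ strip averages can be prescribed in this space. Indeed, if they all vanish, the primitive is a sine polynomial of degree less than $N$ with $2N$ zeros per period, and so it vanishes.

The target is the cosine polynomial

$$y_\Omega=y_*+\Lambda\big((2N+1)\varphi_{2N+1}-\varphi_1\big)+\nu\varphi_1 .$$

**Lemma 10.** If $\Lambda$ is large and $\nu>0$ is small, then $\mathcal U_P=\{u_\alpha\mid\frac13\le\alpha\le3\}$. Moreover, there are disjoint open intervals $I_i\subset(1,2)$ with $\alpha_i\in I_i$, $i<m$, such that the following holds.

1. The component $u_{\alpha,m}$ is constant in time. It lies strictly between its bounds for $\alpha\in(1,2)$.
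2. If $i<m$ and $\alpha\notin I_i$, then $u_{\alpha,i}\equiv b_i$.
3. If $\alpha\in I_i$, there is $t_\alpha\in(\frac12,1)$ with $u_{\alpha,i}=b_i$ on $[0,t_\alpha]$ and $b_i<u_{\alpha,i}<1$ on $(t_\alpha,1]$. This component is Lipschitz on $[0,1]$ and smooth on $[t_\alpha,1)$, with a positive right derivative at $t_\alpha$.

*Proof.* For $i<m$ let $\beta_i=\langle\chi_i,\varphi_1\rangle$. Then $0<\beta_i<1$, because $\omega_i$ lies in the left half of $\Omega$. By (2) the term with $\Lambda$ contributes

$$-\Lambda\beta_i\big(e^{-\mu_1s}-e^{-\mu_{2N+1}s}\big)$$

to $f_i[u](s)$. Formula (2) also gives $|\frac d{ds}\langle E(s)\chi_i,\chi_k\rangle|\le Cs^{-1/2}$. So the rest of $f_i[u]$ has a derivative that is bounded independently of $\Lambda$, $\nu\in[0,1]$ and $u\in\mathcal U_{\sf ad}$. We can thus fix $\Lambda$ and $s_1\in(0,\frac12)$ such that, for all these $\nu$ and $u$ and all $i<m$,

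$$f_i[u](s)\le f_i[u](0)-s\ \text{ on }[0,1],\qquad f_i[u]'\le-1\ \text{ on }(0,s_1]. \tag{11}$$

The function $f_m[u]$ is constant, so $u_{\alpha,m}$ is constant. If $u_{\alpha,i}\equiv b_i$ for all $i<m$, then $f_m[u_\alpha]=N-u_{\alpha,m}$, and (4) forces $u_\alpha=u_\alpha^\circ:=(b,N\rho(\alpha))$. For this control,

$$f_i[u_\alpha^\circ](0)-\alpha b_i=h_i(\alpha_i)+\nu\beta_i-h_i(\alpha)\qquad(i<m).$$

By (4) and (11), $u_\alpha=u_\alpha^\circ$ holds exactly when $\alpha$ lies in none of the sets

$$I_i=\{\alpha>0\mid h_i(\alpha)<h_i(\alpha_i)+\nu\beta_i\}.$$

For $\nu=0$ these sets are empty.

Let $\varrho$ and $\varrho^\circ$ be the residuals $y_\Omega-Su_\alpha$ for the parameters $\nu$ and $0$. Adding the two variational inequalities gives $\langle\varrho-\varrho^\circ,S(u_\alpha-u_\alpha^\circ)\rangle\ge0$. Since $S(u_\alpha-u_\alpha^\circ)=\nu\varphi_1-(\varrho-\varrho^\circ)$, we get $\|\varrho-\varrho^\circ\|\le\nu$. Each switching function thus changes by at most $\nu$, and

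$$f_i[u_\alpha](s)-\alpha b_i\le h_i(\alpha_i)-h_i(\alpha)+\nu-s\qquad(i<m). \tag{12}$$

Choose $\nu<s_1$ so small that the sets $\{h_i<h_i(\alpha_i)+\nu\}$ are disjoint subintervals of $(1,2)$. For $\alpha\in(1,2)$ the number $f_m[u_\alpha]/\alpha$ is within $\nu<N/12$ of $N\rho(\alpha)\in(N/3,N/2)$. This proves assertion 1.

Let $\alpha\in I_i$. By (12), $u_{\alpha,k}\equiv b_k$ for all $k<m$ with $k\ne i$, which proves assertion 2. Since $u_\alpha\ne u_\alpha^\circ$, we must have $f_i[u_\alpha](0)>\alpha b_i$. By (11) and (12), the function $f_i[u_\alpha]-\alpha b_i$ is at most $\nu$ and has exactly one zero. This zero is simple and lies in $(0,\nu]$. As $f_i[u_\alpha]$ is Lipschitz, and analytic for $s>0$, assertion 3 follows from (4).

Finally, $u_\alpha=u_3=u_a$ for $\alpha\ge3$, and this control is the unique minimizer of $\hat J_2$. Also $u_\alpha=u_{1/3}$ for $0<\alpha\le\frac13$, so $u_{1/3}$ is the minimizer of $\hat J_1$ of least norm. Hence there are no further Pareto optimal controls. □

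### 5.2 Results

Fix the data of Lemma 10. The arcs $\Gamma_i=\{u_\alpha\mid\alpha\in I_i\}$, $i=1,\dots,m-1$, are pairwise disjoint. Let $\mathcal Z\subset(-\infty,0)^2$ be a compact set with $\{\bar u_z\mid z\in\mathcal Z\}=\mathcal U_P$. Such sets exist by Lemma 10 and Section 3.1. We measure the error on the whole Pareto set by

$$e_\ell=\sup_{u\in\mathcal U_P}\operatorname{dist}_{\mathcal U}(u,\mathcal U_P^\ell),\qquad\Delta_\ell=\sup_{z\in\mathcal Z}\Delta(\bar u_z^\ell).$$

Then $e_\ell\le\sup_{z\in\mathcal Z}\|\bar u_z-\bar u_z^\ell\|_{\mathcal U}\le\Delta_\ell$. Note that $e_\ell$ does not depend on the scalarization.

**Theorem 11.** For the problem of Section 5.1 let $\mathcal K\subset\mathcal U_P$ be any finite nonempty set. Let $V^\ell$ be the POD space of its states, with or without its adjoints.

(a) If $\mathcal K$ misses at least two of the arcs $\Gamma_i$, then

$$c\,\ell^{-2}\le e_\ell\le\Delta_\ell\le C\ell^{-2}.$$

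The constants and the threshold for $\ell$ depend on $\mathcal K$ only through its cardinality.

(b) If $\mathcal K$ misses at most one arc, then $e_\ell\le\Delta_\ell\le Ce^{-c\sqrt\ell}$.

In particular, the least number of Pareto points that gives $e_\ell=o(\ell^{-2})$ is $m-2$.

*Proof.* By Lemma 10 every $u\in\mathcal K$ has $Bu(t)=g_b+u_m$ for $t<1/2$, with a constant $u_m\in[N/4,3N/4]$. So Assumption 3 holds with uniform constants.

*(a), upper bound.* By (10) the terms with $y_\Omega$ in (6) and (7) are negligible. By (9), uniformly for $u\in\mathcal U_{\sf ad}$,

$$|d_i[u](s)|\le C\ell^{-3/2}e^{-c\ell s}+Ce^{-c\sqrt\ell},\qquad|\hat J_1(u)-\hat J_1^\ell(u)|\le C\ell^{-5/2}.$$

Lemma 1 gives $\Delta_\ell\le C\ell^{-2}$.

*(a), lower bound.* Let $\mathcal K$ miss $\Gamma_i$ and $\Gamma_k$ with $i\ne k$. Let $\mathcal G$ consist of the step functions with

$$(g|_{\omega_i}-g|_{\omega_N})/b_i=(g|_{\omega_k}-g|_{\omega_N})/b_k .$$

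This space contains the constants and all $Bu(t)$ with $u\in\mathcal K$, but not $\chi_i$. Lemma 7 gives $D_\ell(\chi_i)\ge c\ell^{-3/2}$.

We first show that for each fixed $\alpha\in I_i$ and $0<s_0<1-t_\alpha$,

$$\|d_i[u_\alpha]\|_{L^2(0,s_0)}\le C\big(e_\ell+e^{-c\sqrt\ell}\big). \tag{13}$$

Choose $u^\ell\in\mathcal U_P^\ell$ with $\|u^\ell-u_\alpha\|_{\mathcal U}\le e_\ell+e^{-\sqrt\ell}$. It minimizes $w_1\hat J_1^\ell+w_2\hat J_2$ for some $w\ge0$, $w\ne0$. Since $e_\ell\to0$, assertion 1 of Lemma 10 shows that $u_m^\ell$ lies strictly between its bounds on a set of measure at least $1/2$.

On that set $w_2u_m^\ell(1-s)=w_1f_m^\ell[u^\ell](s)$. Hence $w_1\ne0$, and $\alpha_\ell=w_2/w_1$ satisfies there

$$(\alpha_\ell-\alpha)u_m^\ell(1-s)=\big(f_m^\ell[u^\ell]-f_m^\ell[u_\alpha]-d_m[u_\alpha]\big)(s)+\alpha(u_{\alpha,m}-u_m^\ell)(1-s).$$

Here $u_m^\ell\ge N/4$, and $d_m[u_\alpha]$ is negligible by (10) with $w=\chi_m$. Thus $|\alpha_\ell-\alpha|\le C(e_\ell+e^{-c\sqrt\ell})$, and Lemma 2 yields (13).

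The value $u_{\alpha,i}(1)$ is continuous in $\alpha$. It exceeds $b_i$ on $I_i$ and equals $b_i$ at the endpoints. So we can fix $\alpha,\alpha'\in I_i$ for which the Lipschitz function $\eta(\tau)=(u_{\alpha,i}-u_{\alpha',i})(1-\tau)$ has $\eta(0)\ne0$. The two controls differ only in the components $i$ and $m$. With $\epsilon=\mathcal E(\chi_i,\chi_i)$, formulas (6) and (10) give

$$d_i[u_{\alpha'}](s)-d_i[u_\alpha](s)=\int_s^{s+1}\epsilon(\tau)\eta(\tau-s)\,d\tau+O(e^{-c\sqrt\ell}).$$

On the interval of integration $|\eta(\tau-s)-\eta(0)e^{-\tau}|\le C\tau$. Hence (9) implies

$$\big|d_i[u_{\alpha'}](s)-d_i[u_\alpha](s)-\eta(0)D_\ell(\chi_i)\big|\le C\ell^{-1/2}s+C\ell^{-5/2}.$$

For a small $c_1>0$ it follows that $|d_i[u_{\alpha'}]-d_i[u_\alpha]|\ge c\ell^{-3/2}$ on $[0,c_1/\ell]$. The $L^2$-norm over this interval is at least $c\ell^{-2}$. Applying (13) to $\alpha$ and $\alpha'$ gives $e_\ell\ge c\ell^{-2}$. There are only finitely many pairs $(i,k)$, so the constants are uniform as claimed.

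*(b).* For $u\in\mathcal K$ the state is $y=Z'_{g_b+u_m}$ on $[0,\frac12]$, and $\|Q_\ell y\|_{L^2(0,1;V)}$ is negligible by Lemma 4. Integration in time shows that $g_b+u_m$ is resolved. Hence $g_b$ is resolved.

Let $u_\alpha\in\mathcal K\cap\Gamma_i$, let $y$ be its state, and put $\sigma(t)=u_{\alpha,i}(t_\alpha+t)-b_i$. Then $\sigma(0)=0$ and $\sigma'(0)>0$. For small $t\ge0$, two integrations by parts in (3) give

$$y(t_\alpha+t)-Z'_{g_b+u_{\alpha,m}}(t_\alpha+t)=\sigma'(0)Z_{\chi_i}(t)+\int_0^t\sigma''(t-s)Z_{\chi_i}(s)\,ds. \tag{14}$$

Choose $\tau\in(0,1-t_\alpha)$ with $\|\sigma''\|_{L^1(0,\tau)}\le\sigma'(0)/2$. Apply $Q_\ell$ and take norms in $L^2(0,\tau;V)$. The left-hand side is negligible by Lemmas 4 and 8. By Young's inequality the right-hand side is at least $\frac12\sigma'(0)\|Q_\ell Z_{\chi_i}\|_{L^2(0,\tau;V)}$. So $\chi_i$ is resolved.

Thus at least $m-2$ of $\chi_1,\dots,\chi_{m-1}$ are resolved. As $g_b$ and $\chi_m$ are resolved too, so are all shape functions. By Lemma 8 the operator norm of $S-S_\ell$ is negligible. Hence $\|d[u]\|_{\mathcal U}$ and $\hat J_1(u)-\hat J_1^\ell(u)$ are negligible uniformly on $\mathcal U_{\sf ad}$, and Lemma 1 completes the proof. □

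*Remark 12.* By the uniformity in (a), the lower bound persists if fewer than $m-2$ Pareto points are chosen anew for each $\ell$. In case (a) the error has the order $|\log\lambda_\ell|^{-4}$ by Lemma 4. The intervals $I_i$ shrink to points as $\nu\to0$, so even a fine grid of weights can miss all arcs. ◇

*Remark 13.* One trajectory is enough if it need not be Pareto optimal. Start with $u=u_a$ and raise $u_i$ to $1$ at time $t_i$, where $\frac12<t_1<\dots<t_{m-1}<1$. For small $t$, the state $y(t_i+t)$ is the sum of $(1-b_i)Z'_{\chi_i}(t)$ and the responses to the earlier sources. Induction with Lemma 8 shows that every $\chi_i$ is resolved, so the bound in (b) holds. ◇

### 5.3 The nine-heater test problem

Banholzer et al. (2016) use the indicator functions of the uniform $3\times3$ partition of $\Omega$, the bounds $0\le u\le1$ and $y_\Omega\equiv1$. For this target (4) shows that every component of $u_\alpha$ equals $1/(1+9\alpha)$. The states are constant in space, and rank one is exact.

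We change only the target. Let $\chi_1,\chi_2,\chi_3$ now be the indicator functions of the three columns, and set

$$y_\Omega=\tfrac23\chi_1+\tfrac14\chi_2+\tfrac1{12}\chi_3 .$$

**Theorem 14.** For this nine-heater problem and all small $\alpha>0$, the control $u_\alpha$ equals the control $u^1$ that is one in the left column and zero elsewhere. Let $V^\ell$ be the POD space of the state of $u^1$ alone. For every $z\in(-\infty,0)^2$ with $0<\bar u_z<1$ on $[0,1]$,

$$c\,\ell^{-1}\le\|\bar u_z-\bar u_z^\ell\|_{\mathcal U}\le\Delta(\bar u_z^\ell)\le C\ell^{-1},$$

with constants depending on $z$. Every $u_\alpha$ with large $\alpha$ is such a control $\bar u_z$.

*Proof.* If the three controls in each column agree, the switching function of each heater in column $i$ is $f_i/3$. This holds in the full and in the reduced model. So minimizers among such controls satisfy the optimality conditions for nine heaters. Up to fixed factors in the norms we are in the setting of Section 2 with $N=m=3$, and with $3\alpha$ in place of $\alpha$ in (4).

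For $j\ge1$ let $c_j=\langle\chi_1,\varphi_j\rangle$. Then $c_j^2=3/(2\pi^2j^2)$ if $3\nmid j$, and $c_j=0$ otherwise. Moreover $\langle\chi_3,\varphi_j\rangle=(-1)^jc_j$. The residual $y_\Omega-Su^1$ has mean zero and Fourier coefficients $r_jc_j$, where

$$r_j=\tfrac7{12}-\tau_j\ \ (j\text{ odd}),\qquad r_j=\tfrac14-\tau_j\ \ (j\text{ even}),\qquad\tau_j=\frac{1-e^{-\mu_j}}{\mu_j}\in(0,\tfrac19).$$

All $r_j$ are positive. Therefore

$$f_1[u^1](s)\ge c_1^2r_1e^{-\pi^2},\qquad f_2[u^1](s)=-2\sum_{j\text{ even}}c_j^2r_je^{-\mu_js}<0,$$

$$f_3[u^1](s)\le c_1^2e^{-\mu_1s}\Big(-r_1+\frac14\sum_{j\text{ even}}j^{-2}\Big)<0 .$$

By (4), $u_\alpha=u^1$ for small $\alpha$. For large $\alpha$ we have $|u_\alpha|\le C/\alpha$. The maximum principle then gives $f_i[u_\alpha]\ge\frac1{36}-C/\alpha>0$, so $0<u_\alpha<1$.

Assumption 3 holds with $g_0=\chi_1$. By (6), (7) and (9), uniformly on $\mathcal U_{\sf ad}$,

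$$\|d[u]\|_{L^\infty}\le C\ell^{-1/2},\qquad\|d[u]\|_{\mathcal U}\le C\ell^{-1},\qquad|\hat J_1(u)-\hat J_1^\ell(u)|\le C\ell^{-3/2}.$$

Lemma 1 gives the upper bound.

Let $e=\|\bar u_z-\bar u_z^\ell\|_{\mathcal U}$. By (5) the full and the reduced weight differ by at most $C(e+\ell^{-3/2})$. Lemma 2 with $s_0=1$ yields $\|d[\bar u_z]\|_{\mathcal U}\le C(e+\ell^{-3/2})$. By (6) and (9),

$$\big(\tfrac23d_1+\tfrac14d_2+\tfrac1{12}d_3\big)[\bar u_z]=\mathcal E(y_\Omega,y_\Omega)+O(\ell^{-2})\quad\text{in }L^2(0,1).$$

Since $y_\Omega\notin\operatorname{span}\{1,\chi_1\}$, Lemma 7 applies to $g=y_\Omega$. Split the integral $D_\ell(y_\Omega)$ at $s=M/\ell$. Using the Cauchy–Schwarz inequality on the first part and (9) on the second, we get

$$c\ell^{-3/2}\le(M/\ell)^{1/2}\|\mathcal E(y_\Omega,y_\Omega)\|_{L^2(0,1)}+Ce^{-cM}\ell^{-3/2}+Ce^{-c\sqrt\ell}.$$

For a large fixed $M$ this gives $\|\mathcal E(y_\Omega,y_\Omega)\|_{L^2(0,1)}\ge c/\ell$. Hence $e\ge c/\ell$. □

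*Remark 15.* For the space spanned by the first $\ell$ functions $\varphi_j$, $j\in\mathcal J$, formula (2) gives (9) and (10) with $\ell^2$ in place of $\ell$. This basis needs no snapshots. It achieves $O(\ell^{-4})$ in the problem of Theorem 11 and $O(\ell^{-2})$ in that of Theorem 14. ◇

## 6. CONCLUSION

The fast convergence of a POD model built from one Pareto point cannot be guaranteed on the whole Pareto set. Nor can it be guaranteed by any number of Pareto points that is independent of the number of heaters. In the problem of Theorem 11, a tolerance $\varepsilon$ requires a rank of order $\varepsilon^{-1/2}$ with fewer than $m-2$ points, whereas a rank $O(\log^2(1/\varepsilon))$ suffices with $m-2$ suitable points. In the slow case the a-posteriori estimator already has the order of the true error, so a sharper estimator cannot improve the rate.

These results are asymptotic, and we have not tracked the constants. We have also not shown that about $m$ well-chosen Pareto points suffice for every problem with $m$ heaters, which is a natural next question.
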